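\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PN}{\boldsymbol{\Pi}_N}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\newtheorem{defi}[them]{Definition}
\newtheorem{remark}[them]{Remark}
\newtheorem{bsp}[them]{Example}

\title{White Noise Training of Signature-Based Bilinear Models:\\
Bias and a Critical Radius for the Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a nonlinear control system can be approximated by a linear map of a truncated signature, which solves a universal bilinear system. Redmann and Werner learn this map from It\^o responses to white noise of amplitude $\sigma$ and then use it for deterministic controls. We study when this procedure is consistent, given unlimited data and measuring errors in $L^2$ over time. We assume coefficients with $\nu\geq1$ locally bounded derivatives, one-sided linear growth and a polynomially bounded output map. For fixed small $\sigma$ and truncation order $N\to\infty$, the model converges to the mean output of the noisy system, which is biased in general. For $\sigma=\sigma_N\to0$, the number $\liminf_N\sigma_N\sqrt{2\nu\log N}$ is a critical radius. On every smaller $L^2$-ball of controls, the model converges uniformly for each such system. On every larger ball, its error is unbounded for a system made of a clock, an integrator and a generic output map of the same smoothness. For this system, we also find the exact asymptotics of the worst-case error under the best noise level. On the ball of radius $R$ and for normalized Lipschitz output maps, this error behaves like $R/\sqrt{2\pi\log N}$, although signature models with error $O(1/N)$ exist.
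\end{abstract}
\textbf{Keywords:} Signatures, bilinear approximations, system identification, white noise, Wiener chaos

\noindent\textbf{MSC classification:} 41A25, 60H10, 60L10, 93B30, 93C10

\section{Introduction}

A signature model replaces a nonlinear control system by a bilinear one whose state equation is known in advance. Only the output matrix $C$ has to be identified, and every later step, such as model order reduction, inherits its error. Redmann and Werner \cite{RW} prove that a good matrix $C$ exists. To compute one, they excite the system by white noise and solve a least squares problem in the resulting It\^o setting. The model is then applied to square integrable controls. These controls form a null set for the training distribution, and their iterated integrals obey a different calculus. This paper asks whether the learned model nevertheless converges to the given system, and how strong the noise has to be for that purpose.

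\subsection{Earlier results and relation to this work}

Signatures are used for control systems in \cite{RW,SZ}, and the dimension of signature models is reduced in \cite{BR,RW}. The approximation theorem of \cite{RW} does not concern the matrix produced by the regression. That step is supported there by experiments.

Several works measure the truncation error under the law of a random driver. Density in $L^p$ is proved in \cite{CP}, and rates for series with prescribed coefficients are given in \cite{ABPR}. Truncated chaos expansions of stochastic differential equations (SDEs) are analyzed in \cite{HPS}. The closest work is \cite{HSSWZ}. It observes that Brownian signatures approximate chaos kernels by polynomials, and it proves the optimal $L^2$-rate $N^{-\nu}$ for integral functionals of diffusions whose integrands have $\nu$ time derivatives and at least $2\nu+1$ space derivatives. For predictions at a deterministic path, \cite{HSSWZ} assumes that the residual at this path is small. Here we determine the error at deterministic controls for the training scheme of \cite{RW}. This requires a kernel estimate for general, possibly degenerate SDEs that uses only $\nu$ derivatives and is uniform as the noise vanishes.

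Identification by white noise goes back to Wiener \cite{Wiener}. The gap between Wiener and Volterra series is discussed in \cite{PP}, and it is known in signal processing that an identified model is reliable only for inputs whose power is close to the training power \cite{Orcioni}. We are not aware of an earlier sharp relation between the noise level, the truncation order and the size of the admissible controls. Our proofs use several known tools: the $S$-transform and Mehler's splitting of the noise \cite{Janson}, the kernel formula of Veretennikov and Krylov \cite{VK}, stochastic flows \cite{Kunita}, and the spectral approach to polynomial approximation on simplices \cite{BS}.

\subsection{Setting and results at a glance}

We consider the system
\begin{align}\label{sys}
\dot x(t)=f_0(x(t))+f(x(t))u(t),\quad x(0)=x_0\in\R^d,\quad y(t;u)=c(x(t)),\quad t\in[0,1],
\end{align}
with $f=(f_1,\dots,f_m)$ and a real-valued $c$. Other time horizons reduce to this one by scaling, and several outputs can be treated one at a time. The controls belong to $B_R=\{u\in L^2([0,1];\R^m):\|u\|_{L^2}\leq R\}$, where $R>0$. For an integer $\nu\geq1$, we use the following assumption.
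\begin{itemize}
\item[(A$_\nu$)] The functions $f_0,f,c$ have locally Lipschitz derivatives of order $\nu-1$, and there are $\mathcal C,\gamma\geq0$ such that, for all $x\in\R^d$,
\begin{align*}
2\langle x,f_0(x)\rangle+\|f(x)\|_F^2\leq\mathcal C(1+\|x\|^2),\qquad |c(x)|\leq\mathcal C(1+\|x\|^\gamma).
\end{align*}
\end{itemize}
Apart from the growth bound on $c$, (A$_1$) is the setting of \cite{RW}. We put $\sigma_0=(4\gamma+2)^{-1/2}$.

The truncated signature $S(t;u)\in\R^n$ of order $N$ has one entry $S_w$ for each word $w$ of length at most $N$ in the letters $0,\dots,m$. It is defined by $S_\emptyset=1$, $\dot S_{w0}=S_w$ and $\dot S_{wi}=S_wu_i$, where all entries except $S_\emptyset$ start at zero. This is a bilinear system
\begin{align}\label{sig}
\dot S=A_0S+\sum_{i=1}^mA_iSu_i,\qquad S(0)=\mathbf e_1.
\end{align}
Let $W$ be an $m$-dimensional standard Wiener process and let $\sigma>0$ (called $c_w$ in \cite{RW}). For training, $u=\sigma\dot W$ is inserted into \eqref{sys} and \eqref{sig}, and both equations are read in the It\^o sense:
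\begin{align}\label{train}
\dd X=f_0(X)\dd t+\sigma f(X)\dd W,\qquad Y=c(X),\qquad
\dd\mathbf S=A_0\mathbf S\,\dd t+\sigma\sum_{i=1}^mA_i\mathbf S\,\dd W_i.
\end{align}
We study the regression of \cite[Section 5.1]{RW} without sampling and discretization errors, that is,
\begin{align}\label{ls}
C_{N,\sigma}=\operatorname*{argmin}_{C\in\R^{1\times n}}\E\int_0^1|Y(t)-C\mathbf S(t)|^2\dd t,\qquad y_{N,\sigma}(t;u)=C_{N,\sigma}S(t;u).
\end{align}
The error of the trained bilinear model is
\begin{align*}
\mathcal E_{N,\sigma}(R)=\sup_{u\in B_R}\|y(\cdot;u)-y_{N,\sigma}(\cdot;u)\|_{L^2([0,1])}.
\end{align*}

Section \ref{sec2} identifies the limit of $y_{N,\sigma}$ for fixed $\sigma\leq\sigma_0$. In Section \ref{sec3}, we show under (A$_\nu$) that
\begin{align}\label{main}
\mathcal E_{N,\sigma}(R)\leq K\Big(\sigma^{\min(\nu,2)}+N^{-\nu}\expn^{R^2/(2\sigma^2)}\Big)\quad\text{if }\sigma\leq\sigma_0\text{ and }N^\nu\geq\expn^{R^2/(2\sigma^2)}.
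\end{align}
Section \ref{sec4} shows that the threshold $R=\sigma\sqrt{2\nu\log N}$ suggested by the second term is sharp. Section \ref{sec5} turns this into a rule for $\sigma$, which is asymptotically optimal in the worst case over a family of test systems. Throughout, $K$ denotes constants that may change from line to line and never depend on $N$ or $\sigma$.

\section{Signatures and chaos kernels}\label{sec2}

Under (A$_1$) and for $\sigma\leq1$, the SDE for $X$ has a unique global solution \cite[Chapter 2, Theorem 3.5]{Mao}. We denote its generator by $\mathcal L$. The first lemma shows that \eqref{ls} is meaningful, and it is used later for localization.

\begin{lem}\label{exit}
Assume (A$_1$), let $\sigma\leq\sigma_0$ and set $\rho_0^2=\expn^{\mathcal C}(1+\|x_0\|^2)$. Then
\begin{align*}
\mathbb P\Big(\sup_{t\leq1}\|X(t)\|\geq\rho\Big)\leq(\rho_0/\rho)^{1/\sigma^2}\quad\text{for }\rho\geq\rho_0,\qquad \E\sup_{t\leq1}|Y(t)|^4\leq K.
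\end{align*}
Moreover, the solution of \eqref{sys} satisfies $\|x(t)\|\leq\rho_0\expn^{R^2/2}$ for $u\in B_R$.
\end{lem}
\begin{proof}
Let $q=\sigma^{-2}\geq2$ and $V(x)=(1+\|x\|^2)^{q/2}$. Then
\begin{align*}
\mathcal LV(x)\leq\frac q2(1+\|x\|^2)^{q/2-1}\big(2\langle x,f_0(x)\rangle+(q-1)\sigma^2\|f(x)\|_F^2\big)\leq\frac{q\mathcal C}2V(x).
\end{align*}
Hence $\expn^{-q\mathcal Ct/2}V(X(t))$ is a nonnegative supermartingale, and its maximal inequality gives the tail bound. The moment bound follows because $q\geq4\gamma+2$. Finally, $2\langle x,f(x)u\rangle\leq\|f(x)\|_F^2+\|x\|^2\|u\|^2$ yields $\frac{\dd}{\dd t}\log(1+\|x\|^2)\leq\mathcal C+\|u\|^2$.
\end{proof}

Let $\cH$ be the Hilbert space of processes $Z$ that are progressively measurable for the filtration of $W$ and satisfy $\|Z\|_\cH^2=\E\int_0^1Z(t)^2\dd t<\infty$. We write $\Delta_k(t)=\{0<s_1<\dots<s_k<t\}$ and $\Delta_k=\Delta_k(1)$. The symbol $\alpha$ stands for a word in the letters $1,\dots,m$, and $k=|\alpha|\geq0$ is its length. By the Wiener--It\^o expansion, each $Z\in\cH$ has unique \emph{kernels} $g_\alpha\in L^2(\Delta_{k+1})$ such that
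\begin{align}\label{chaos}
Z(t)=\sum_\alpha\sigma^{k}\int_{\Delta_k(t)}g_\alpha(s,t)\,\dd W_\alpha(s),\qquad\|Z\|_\cH^2=\sum_\alpha\sigma^{2k}\|g_\alpha\|_{L^2}^2.
\end{align}
Here $\dd W_\alpha(s)=\dd W_{\alpha_1}(s_1)\cdots\dd W_{\alpha_k}(s_k)$, and we put $u_\alpha(s)=u_{\alpha_1}(s_1)\cdots u_{\alpha_k}(s_k)$ accordingly. The gaps of $(s,t)\in\Delta_{k+1}$ are $\tau_j=s_{j+1}-s_j$, $j=0,\dots,k$, where $s_0=0$ and $s_{k+1}=t$.

\begin{defi}[$S$-transform]
For $Z\in\cH$ and $u\in L^2([0,1];\R^m)$, we set
\begin{align*}
\cS Z(t;u)=\E\Big[Z(t)\exp\Big\{\frac1\sigma\int_0^tu^\top\dd W-\frac1{2\sigma^2}\int_0^t\|u\|^2\dd s\Big\}\Big]=\sum_\alpha\int_{\Delta_k(t)}g_\alpha(s,t)u_\alpha(s)\,\dd s.
\end{align*}
\end{defi}
The two expressions agree since the exponential equals $\sum_\alpha\sigma^{-k}\int_{\Delta_k(t)}u_\alpha\dd W_\alpha$. We have $\sum_{|\alpha|=k}\int_{\Delta_k}u_\alpha^2\,\dd s=\|u\|_{L^2}^{2k}/k!$. Therefore, the Cauchy--Schwarz inequality gives
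\begin{align}\label{cs}
\|\cS Z(\cdot;u)\|_{L^2}^2\leq\expn^{R^2/\varsigma^2}\sum_\alpha\varsigma^{2k}\|g_\alpha\|_{L^2}^2\qquad\text{for all }u\in B_R\text{ and all }\varsigma>0.
\end{align}
For $\varsigma=\sigma$, this reads
\begin{align}\label{cs2}
\|\cS Z(\cdot;u)\|_{L^2}\leq\expn^{R^2/(2\sigma^2)}\|Z\|_\cH.
\end{align}

Let $\cP_r$ be the space of polynomials of total degree at most $r$, with $\cP_r=\{0\}$ for $r<0$. We write $\Pi_r$ for the $L^2$-orthogonal projection onto $\cP_r$ on the simplex at hand, and $\PN$ for the orthogonal projection of $\cH$ onto the span of the entries of $\mathbf S$. The polynomial description in the next proposition also appears in \cite{HSSWZ} for a fixed terminal time.

\begin{prop}\label{proj}
The projection $\PN$ replaces each kernel $g_\alpha$ by $\Pi_{N-k}g_\alpha$. If $Y\in\cH$, then the minimizer in \eqref{ls} is unique and $y_{N,\sigma}=\cS\PN Y$.
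\end{prop}
\begin{proof}
Write a word as $w=0^{r_0}\alpha_10^{r_1}\cdots\alpha_k0^{r_k}$. Induction over its length and the stochastic Fubini theorem show that $\mathbf S_w$ has exactly one nonzero kernel, namely $g_\alpha=\prod_{j=0}^k\tau_j^{r_j}/r_j!$. The same induction with the usual Fubini theorem gives $S_w(t;u)=\int_{\Delta_k(t)}g_\alpha u_\alpha\,\dd s$. Thus $\cS\mathbf S_w=S_w$. For fixed $\alpha$, the monomials with $r_0+\dots+r_k\leq N-k$ form a basis of $\cP_{N-k}$. By \eqref{chaos}, the entries of $\mathbf S$ are linearly independent in $\cH$, and $\PN$ acts as stated. It remains to apply $\cS$ to $C_{N,\sigma}\mathbf S=\PN Y$.
\end{proof}

\begin{them}[Fixed noise level]\label{limit}
Assume (A$_1$) and $\sigma\leq\sigma_0$. Let $y_\sigma(t;u)=\E\,c(X^u(t))$, where
\begin{align}\label{Xu}
\dd X^u=\big(f_0(X^u)+f(X^u)u\big)\dd t+\sigma f(X^u)\dd W,\qquad X^u(0)=x_0.
\end{align}
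Then $y_\sigma=\cS Y$, and $\sup_{u\in B_R}\|y_{N,\sigma}(\cdot;u)-y_\sigma(\cdot;u)\|_{L^2}\to0$ as $N\to\infty$ for every $R$.
\end{them}
\begin{proof}
By Girsanov's theorem, $X$ is a weak solution of \eqref{Xu} under the measure whose density appears in the definition of $\cS$. Pathwise uniqueness holds for \eqref{Xu}, so that $y_\sigma=\cS Y$. Polynomials are dense in $L^2(\Delta_{k+1})$, and hence $\PN Y\to Y$ in $\cH$. Now use \eqref{cs2}.
\end{proof}

\begin{bsp}
Let $\dot x=u$, $x_0=0$ and $c(x)=x^2$. Then $Y=2\mathbf S_{11}+\sigma^2\mathbf S_0$, so that $y_{N,\sigma}(t;u)=y(t;u)+\sigma^2t$ for all $N\geq2$. The bias is present although $y=2S_{11}$ belongs to the model class.
\end{bsp}

Consistency for all systems therefore requires $\sigma\to0$, which makes the factor in \eqref{cs2} explode. The following sections quantify this conflict.

\section{Convergence of the trained model}\label{sec3}

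Let $W^{\nu,\infty}$ be the Banach space of functions whose weak partial derivatives of orders $0,\dots,\nu$ are bounded. Its norm $\|\cdot\|_{\nu,\infty}$ is the largest of the corresponding supremum norms. We write $C_b^\infty$ for the intersection of these spaces.

\subsection{Polynomial approximation of the kernels}\label{sec31}

For a function $g$ that is smooth on the closure of $\Delta_k$ and for $v\in[0,1]^\nu$, we define
\begin{align*}
\nabla_vg(s)=\sum_{i_1,\dots,i_\nu=1}^k\Big(\prod_{a=1}^\nu\mathbf 1_{\{v_a<s_{i_a}\}}\Big)\partial_{i_1}\cdots\partial_{i_\nu}g(s),\qquad
|g|_\nu^2=\int_{\Delta_k}\int_{[0,1]^\nu}(\nabla_vg(s))^2\,\dd v\,\dd s.
\end{align*}
Thus, $\nabla_vg$ measures the effect of inserting additional time at the instants $v_1,\dots,v_\nu$. This seminorm controls polynomial approximation with a constant that does not depend on $k$.

\begin{lem}\label{jackson}
For all $k\geq1$, $r\geq\nu$ and $g$ as above, we have $\|g-\Pi_{r-1}g\|_{L^2}^2\leq\nu^\nu r^{-2\nu}|g|_\nu^2$.
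\end{lem}
\begin{proof}
See Appendix \ref{appA1}.
\end{proof}

The next proposition is the central estimate. Differentiating a kernel in time inserts the second order operator $\mathcal L$, so a direct argument would need $2\nu$ derivatives of the coefficients. We use a weight $\varsigma$ slightly below $\sigma$. This amounts to averaging over a small part of the noise, which absorbs half of the derivatives. In \eqref{cs}, it only costs the factor $\expn^{R^2}$.

\begin{prop}\label{reg}
Let $f_0,f,c\in C_b^\infty$, $\sigma\in(0,1]$ and $\varsigma^{-2}=\sigma^{-2}+1$. Then the kernels $g_\alpha$ of $Y$ are smooth on the closed simplices, and
\begin{align*}
\sum_\alpha\varsigma^{2k}|g_\alpha|_\nu^2\leq K,
\end{align*}
where $K$ depends only on $d$, $m$, $\nu$ and a bound for the $W^{\nu,\infty}$-norms of $f_0,f,c$.
\end{prop}
\begin{proof}
See Appendix \ref{appA2}.
\end{proof}

\subsection{Error bound on balls of controls}

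We first treat bounded coefficients.

\begin{prop}\label{bounded}
Let $f_0,f,c\in W^{\nu,\infty}$, $\sigma\in(0,1]$ and $\vartheta:=N^{-\nu}\expn^{R^2/(2\sigma^2)}\leq1$. For all $u\in B_R$, we have
\begin{align*}
\|y_\sigma(\cdot;u)-y_{N,\sigma}(\cdot;u)\|_{L^2}\leq K\vartheta,\qquad\|y(\cdot;u)-y_\sigma(\cdot;u)\|_{L^2}\leq K\sigma^{\min(\nu,2)}.
\end{align*}
The constant depends only on $R$ and on the quantities listed in Proposition \ref{reg}.
\end{prop}
\begin{proof}
As in Theorem \ref{limit}, we have $y_\sigma-y_{N,\sigma}=\cS(Y-\PN Y)$. Mollifying $f_0,f,c$ does not increase their norms, and the associated outputs converge to $Y$ in $\cH$. By \eqref{cs2}, it suffices to prove the first bound for coefficients in $C_b^\infty$. If $N<2\nu$, it follows directly from \eqref{cs2}.

Let $N\geq2\nu$ and write $Y-\PN Y=Z_1+Z_2$, where $Z_1$ collects the terms with $k\leq N/2$. For these terms, Lemma \ref{jackson} applies on $\Delta_{k+1}$ with $r=N-k+1>N/2$. Together with \eqref{cs} and Proposition \ref{reg}, this yields
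\begin{align*}
\|\cS Z_1(\cdot;u)\|_{L^2}^2\leq\expn^{R^2/\sigma^2+R^2}\nu^\nu(2/N)^{2\nu}\sum_\alpha\varsigma^{2k}|g_\alpha|_\nu^2\leq K\vartheta^2.
\end{align*}
For $Z_2$, we use \eqref{cs} with $\sigma/\sqrt2$ in place of $\varsigma$ and obtain
\begin{align*}
\|\cS Z_2(\cdot;u)\|_{L^2}^2\leq\expn^{2R^2/\sigma^2}2^{-N/2}\|Y\|_\cH^2=\vartheta^4N^{4\nu}2^{-N/2}\|Y\|_\cH^2\leq K\vartheta^2.
\end{align*}

For the second bound, let $\xi=X^u-x$. It\^o's formula gives
$\frac{\dd}{\dd t}\E\|\xi\|^2\leq K(1+\|u\|)\E\|\xi\|^2+K\sigma^2$, and hence $\E\|\xi(t)\|^2\leq K\sigma^2$ by Gronwall's lemma. This settles $\nu=1$. If $\nu\geq2$, a Taylor expansion around $x(t)$ shows that
\begin{align*}
\Big\|\frac{\dd}{\dd t}\E\xi\Big\|\leq K(1+\|u\|)\big(\|\E\xi\|+\E\|\xi\|^2\big),\qquad|y_\sigma-y|\leq K\big(\|\E\xi\|+\E\|\xi\|^2\big).
\end{align*}
The first inequality implies $\|\E\xi(t)\|\leq K\sigma^2$, and the second one then gives the claim.
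\end{proof}

\begin{them}[Error bound]\label{upper}
Assume (A$_\nu$) and let $R>0$. Then \eqref{main} holds with a constant $K$ that depends only on the system, $\nu$ and $R$.
\end{them}
\begin{proof}
Multiply $f_0,f,c$ by a smooth, compactly supported function that equals one on the ball of radius $\rho=\rho_0\expn^{2R^2+4}$. We mark the objects of the resulting system by a bar. Its coefficients belong to $W^{\nu,\infty}$, and $\bar y=y$ on $B_R$ by Lemma \ref{exit}. Further, $\bar Y=Y$ on the event that $\sup_t\|X(t)\|<\rho$. H\"older's inequality and Lemma \ref{exit} give
\begin{align*}
\|Y-\bar Y\|_\cH\leq K(\rho_0/\rho)^{1/(4\sigma^2)}=K\expn^{-R^2/(2\sigma^2)}\expn^{-1/\sigma^2}.
\end{align*}
By Proposition \ref{proj} and \eqref{cs2}, we find $\|y_{N,\sigma}-\bar y_{N,\sigma}\|_{L^2}\leq K\expn^{-1/\sigma^2}\leq K\sigma^2$ on $B_R$. Proposition \ref{bounded} bounds the remaining term $\bar y-\bar y_{N,\sigma}$.
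\end{proof}

\section{Divergence for weak noise}\label{sec4}

\subsection{A clock and an integrator}

Let $m=1$ and $U(t)=\int_0^tu(s)\dd s$. We consider the test system
\begin{align}\label{test}
\dot x_1=1,\qquad\dot x_2=u,\qquad x(0)=0,\qquad y(t;u)=c(t,U(t)).
\end{align}
It satisfies (A$_\nu$) for every $c\in W^{\nu,\infty}(\R^2)$. Since $Y(t)=c(t,\sigma W(t))$ is bounded, $y_{N,\sigma}$ is defined for all $\sigma>0$. We evaluate the model at the constant control $u\equiv R$, which we simply denote by $R$. Let $Q_j$ be the orthogonal projection of $L^2([0,1])$ onto $t^j\cP_{N-2j}$.

\begin{lem}\label{formula}
Let $a$ be continuous with compact support in $(0,1)$, let $\omega>0$ and set $Z(t)=a(t)\cos(\omega\sigma W(t)/\sqrt t)$. Then
\begin{align*}
\cS\PN Z(t;R)=\expn^{-\omega^2\sigma^2/2}\sum_{j\geq0}(-1)^j\frac{(\omega R)^{2j}t^j}{(2j)!}\,(Q_ja)(t).
\end{align*}
\end{lem}
\begin{proof}
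We take the real part of $\expn^{\mathrm i\mu W(t)}=\expn^{-\mu^2t/2}\sum_k(\mathrm i\mu)^k\int_{\Delta_k(t)}\dd W\cdots\dd W$ with $\mu=\omega\sigma/\sqrt t$. The odd kernels of $Z$ vanish, and the kernel of order $2j$ is $\expn^{-\omega^2\sigma^2/2}(-\omega^2)^jt^{-j}a(t)$. If $p(s,t)$ is a polynomial of degree at most $N-2j$, then $\int_{\Delta_{2j}(t)}p(s,t)\dd s$ belongs to $t^{2j}\cP_{N-2j}$. Hence $t^{-j}(a-Q_ja)$ is orthogonal to $p$ in $L^2(\Delta_{2j+1})$, which means that $\Pi_{N-2j}(t^{-j}a)=t^{-j}Q_ja$. The claim follows from Proposition \ref{proj} and $\int_{\Delta_{2j}(t)}R^{2j}\dd s=(Rt)^{2j}/(2j)!$.
\end{proof}

Without the projections $Q_j$, this sum is a cosine series, which is bounded only because of cancellation. The range of $Q_j$ consists of polynomials of degree at most $N-j$. A suitably oscillating function $a$ therefore cuts the series off near its largest term.

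\begin{prop}\label{lower}
Let $R>0$ and $\nu\geq1$. There is a constant $K=K(R,\nu)$ with the following property. Given $N$, $\sigma>0$ and an even integer $\kappa$ with
\begin{align*}
30\leq\kappa\leq\min\big\{R^2/\sigma^2,\ (N/5000)^{1/6}\big\},
\end{align*}
there is a smooth, compactly supported output map $c$ in \eqref{test} such that
\begin{align*}
\|c\|_{\nu,\infty}\leq K\kappa^KN^\nu,\qquad\|y(\cdot;R)-y_{N,\sigma}(\cdot;R)\|_{L^2}\geq\frac{\expn^{\kappa/2}}{96\kappa^2}.
\end{align*}
\end{prop}
\begin{proof}
Set $J=\kappa/2$ and $r=N-J$, so that $2r\geq96^2\kappa^6$. Let $L_r$ be the orthonormal Legendre polynomial of degree $r$ on $[0,1]$ with positive leading coefficient. We put $b_j(t)=\kappa^{2j}t^j/(2j)!$. In this proof, $\|\cdot\|$ is the norm of $L^2([0,1])$.

\textbf{Step 1:} We show that
\begin{align}\label{cut}
Q_jL_r=0\quad\text{for }j>J,\qquad\|Q_jL_r-L_r\|\leq\frac1{96\kappa^2}\quad\text{for }j\leq J.
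\end{align}
The first statement holds because $N-j<r$. For $j\leq J$, consider $\phi_j(t)=\sqrt{2r+1}\,t^jP_{r-j}^{(0,2j)}(2t-1)$, where $P_{r-j}^{(0,2j)}$ is a Jacobi polynomial. The polynomial $\phi_j$ has degree $r$, norm one and leading coefficient $\sqrt{2r+1}\binom{2r}{r-j}$, see \cite[(4.3.3), (4.21.6)]{Szego}. It lies in the range of $Q_j$ since $r-j\leq N-2j$. As $L_r=\phi_0$ is orthogonal to $\cP_{r-1}$, we obtain
\begin{align*}
\langle\phi_j,L_r\rangle=\binom{2r}{r-j}\Big/\binom{2r}r=\prod_{i=1}^j\Big(1-\frac{2i-1}{r+i}\Big)\geq1-\frac{j^2}r.
\end{align*}
Thus $\|\phi_j-L_r\|\leq j\sqrt{2/r}\leq\kappa/\sqrt{2r}$, and \eqref{cut} follows.

\textbf{Step 2:} Let $E=\sum_{j=0}^J(-1)^jb_j$. We show that
\begin{align}\label{big}
\|EL_r\|\geq\frac{\expn^\kappa}{24\kappa^2}.
\end{align}
Let $t_0=1-1/(2\kappa)$. For $t\in[t_0,1]$ and $1\leq j\leq J$, we have $b_{j-1}(t)/b_j(t)\leq(\kappa-1)/(\kappa t_0)\leq t_0$. The terms of the alternating sum increase, so that
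\begin{align*}
|E(t)|\geq b_J(t)-b_{J-1}(t)\geq\frac{b_J(t)}{2\kappa}\geq\frac{\expn^\kappa}{8\kappa^{3/2}}.
\end{align*}
Here, we used $t^J\geq3/4$ and $\kappa!\leq\kappa^{\kappa+1/2}\expn^{1-\kappa}$. Next, recall the recurrence $tL_i=\beta_{i+1}L_{i+1}+\frac12L_i+\beta_iL_{i-1}$ with $\beta_i=i/(2\sqrt{4i^2-1})\geq1/4$ for $i\geq1$. Applying it $q=4\kappa^2\leq r$ times shows that $\int_0^1t^qL_r^2\dd t$ is at least the constant term of $(z/4+1/2+1/(4z))^q$. This term equals $4^{-q}\binom{2q}q\geq1/(2\sqrt q)$. Consequently,
\begin{align*}
\int_{t_0}^1L_r^2\,\dd t\geq\frac1{4\kappa}-t_0^q\geq\frac1{4\kappa}-\expn^{-2\kappa}\geq\frac1{8\kappa},
\end{align*}
and \eqref{big} follows from $8\sqrt8<24$.

\textbf{Step 3:} We construct $c$. By \cite[Theorem 7.3.3]{Szego}, we have $L_r(t)^2\leq(t(1-t))^{-1/2}$. Let $\chi$ be smooth with values in $[0,1]$, supported in $[\eta,1-\eta]$, equal to one on $[2\eta,1-2\eta]$, and such that $|\chi^{(i)}|\leq K\eta^{-i}$ for $i\leq\nu$. For $a=\chi L_r$, we get $\|a\|\leq1$ and $\|a-L_r\|^2\leq K\sqrt\eta$. We choose $\eta$ as a sufficiently small absolute constant times $\kappa^{-8}$. Then
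\begin{align}\label{aL}
\|a-L_r\|\leq\frac1{96\kappa^2}.
\end{align}
Bernstein's inequality bounds the derivative of $p\in\cP_r$ at an interior point of an interval by $r\sup|p|$ divided by the distance to the endpoints. Applied on nested intervals between $[\eta/2,1-\eta/2]$ and $[\eta,1-\eta]$, it gives $|a^{(i)}|\leq Kr^i\eta^{-i-1}$ for $i\leq\nu$. Fix a smooth $\psi\colon\R\to[0,1]$ with compact support that equals one on $[-2R,2R]$. With $\omega=\kappa/R$, we set
\begin{align*}
c(x_1,x_2)=a(x_1)\cos\big(\omega x_2/\sqrt{x_1}\big)\psi(x_2)\quad\text{for }x_1\in(0,1)
\end{align*}
and $c=0$ elsewhere. The bound on $\|c\|_{\nu,\infty}$ follows from the product and chain rules.

\textbf{Step 4:} Let $Z$ be as in Lemma \ref{formula}. Since $\sum_jb_j\leq\expn^\kappa$ on $[0,1]$, the estimates \eqref{cut} and \eqref{aL} give
\begin{align*}
\Big\|\sum_{j\geq0}(-1)^jb_j\,Q_ja-EL_r\Big\|\leq\frac{\expn^\kappa}{48\kappa^2}.
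\end{align*}
We have $\omega^2\sigma^2\leq\kappa$. Hence, Lemma \ref{formula} and \eqref{big} imply $\|\cS\PN Z(\cdot;R)\|\geq\expn^{\kappa/2}/(48\kappa^2)$. Moreover,
\begin{align*}
\|Y-Z\|_\cH^2\leq\mathbb P(\sigma|W(1)|>2R)\leq2\expn^{-2R^2/\sigma^2},
\end{align*}
so that $\|\cS\PN(Y-Z)(\cdot;R)\|\leq2$ by \eqref{cs2}. Finally, $\|y(\cdot;R)\|\leq\|a\|\leq1$. The error is therefore at least $\expn^{\kappa/2}/(48\kappa^2)-3$, which exceeds the claimed bound for $\kappa\geq30$.
\end{proof}

\subsection{The critical radius}

We can now state the main result.

\begin{them}[Critical radius]\label{radius}
Let $\sigma_N>0$ with $\sigma_N\to0$, and set
\begin{align*}
R_\nu=\liminf_{N\to\infty}\sigma_N\sqrt{2\nu\log N}\in[0,\infty].
\end{align*}
\begin{itemize}
\item[(a)] If $0<R<R_\nu$, then $\mathcal E_{N,\sigma_N}(R)\to0$ for every system satisfying (A$_\nu$).
\item[(b)] If $R>R_\nu$, then there is a dense $G_\delta$-set of output maps $c\in W^{\nu,\infty}(\R^2)$ for which system \eqref{test} satisfies
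\begin{align}\label{blow}
\limsup_{N\to\infty}\|y(\cdot;R)-y_{N,\sigma_N}(\cdot;R)\|_{L^2}=\infty.
\end{align}
\item[(c)] If $\liminf_N\sigma_N^2\log N>0$, then $\mathcal E_{N,\sigma_N}(R)\to0$ for all $R>0$ and every system that satisfies (A$_\nu$) for all $\nu$. Otherwise, for each $R>0$, \eqref{blow} holds for a dense $G_\delta$-set of $c\in C_b^\infty(\R^2)$.
\end{itemize}
\end{them}
\begin{proof}
(a) There is an $\varepsilon>0$ with $R^2/(2\sigma_N^2)\leq(\nu-\varepsilon)\log N$ for all large $N$. Theorem \ref{upper} gives $\mathcal E_{N,\sigma_N}(R)\leq K(\sigma_N+N^{-\varepsilon})$.

(b) For system \eqref{test}, the map $T_{N,\sigma}c=y(\cdot;R)-y_{N,\sigma}(\cdot;R)$ is linear. By \eqref{cs2}, it is bounded from $W^{\nu,\infty}$ to $L^2([0,1])$. Fix $\varepsilon>0$ and let $\kappa$ be the largest even integer not exceeding $2(\nu+\varepsilon)\log N$. For large $N$, Proposition \ref{lower} shows that
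\begin{align}\label{opnorm}
\sup_{0\neq c\in C_b^\infty}\frac{\|T_{N,\sigma}c\|_{L^2}}{\|c\|_{\nu,\infty}}\geq\frac{N^\varepsilon}{K(\log N)^K}\qquad\text{whenever }\frac{R^2}{2\sigma^2}\geq(\nu+\varepsilon)\log N.
\end{align}
If $R>R_\nu$ and $\varepsilon$ is small enough, then $\sigma=\sigma_N$ meets this condition for infinitely many $N$. The Banach--Steinhaus theorem yields the claim.

(c) We have $R_\nu=\sqrt\nu R_1$. If $R_1>0$, we apply (a) with a large $\nu$. If $R_1=0$, then \eqref{opnorm} applies along a subsequence for each $\nu$. Hence the maps $T_{N,\sigma_N}$ are not equicontinuous on the Fr\'echet space $C_b^\infty$, and we use the Banach--Steinhaus theorem in this space.
\end{proof}

\section{Choosing the noise level}\label{sec5}

Theorem \ref{radius} suggests keeping $\sigma$ just above $R/\sqrt{2\nu\log N}$. For large $N$, let
\begin{align}\label{rule}
\sigma_N^2=\frac{R^2}{2\nu\log N-4\log\log N}.
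\end{align}
Then $N^{-\nu}\expn^{R^2/(2\sigma_N^2)}=(\log N)^{-2}$. Under (A$_\nu$), Theorem \ref{upper} gives
\begin{align*}
\mathcal E_{N,\sigma_N}(R)\leq K(\log N)^{-\min(\nu,2)/2}.
\end{align*}
On the test system, no other choice of $\sigma$ improves this rate or even its leading constant in the worst case.

\begin{them}[Optimal worst-case error]\label{optimal}
Fix $R>0$ and consider system \eqref{test}. As $N\to\infty$,
\begin{align*}
\inf_{\sigma>0}\ \sup_{\|c\|_{\nu,\infty}\leq1}\mathcal E_{N,\sigma}(R)=(1+o(1))\cdot
\begin{cases}
\dfrac R{\sqrt{2\pi\log N}},&\nu=1,\\[3mm]
\dfrac{R^2}{4\sqrt3\,\nu\log N},&\nu\geq2.
\end{cases}
\end{align*}
The rule \eqref{rule} attains these asymptotics.
\end{them}
\begin{proof}
Let $B_\sigma(t)=\sigma\sqrt{2t/\pi}$ if $\nu=1$, and $B_\sigma(t)=\sigma^2t/2$ if $\nu\geq2$. With $\sigma_*=R/\sqrt{2\nu\log N}$, the claimed leading term is $\|B_{\sigma_*}\|_{L^2}$.

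We have $y_\sigma(t;u)=\E\,c(t,U(t)+\sigma W(t))$, and hence $|y_\sigma-y|\leq B_\sigma$ whenever $\|c\|_{\nu,\infty}\leq1$. For the choice \eqref{rule}, Proposition \ref{bounded} bounds $\|y_{\sigma_N}-y_{N,\sigma_N}\|_{L^2}$ by $K(\log N)^{-2}$, uniformly in $c$ and $u$. Since $\sigma_N/\sigma_*\to1$, the upper bound follows.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $\sigma'=(1-\varepsilon)\sigma_*$. By \eqref{opnorm}, the worst-case error tends to infinity uniformly in $\sigma\leq\sigma'$. For $\sigma\geq\sigma'$, we take $u=0$. We choose $c=\min(|x_2|,1)$ if $\nu=1$ and $c=-\cos x_2$ otherwise. Then $y(\cdot;0)$ is constant, and Proposition \ref{proj} gives $y_{N,\sigma}(\cdot;0)-y(\cdot;0)=\Pi_ND_\sigma$, where
\begin{align*}
D_\sigma(t)=\E\min(\sigma|W(t)|,1)\quad\text{or}\quad D_\sigma(t)=1-\expn^{-\sigma^2t/2},
\end{align*}
respectively. In both cases, $D_\sigma$ increases with $\sigma$, and $D_\sigma/B_\sigma\to1$ uniformly on $(0,1]$ as $\sigma\to0$. The function $B_\sigma/\|B_\sigma\|_{L^2}$ is nonnegative, continuous and independent of $\sigma$. Thus, there is a polynomial $p\geq0$ on $[0,1]$ with $\|p\|_{L^2}=1$ and $\langle p,B_\sigma\rangle\geq(1-\varepsilon)\|B_\sigma\|_{L^2}$ for all $\sigma$. For $N\geq\deg p$, we obtain
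\begin{align*}
\|\Pi_ND_\sigma\|_{L^2}\geq\langle p,D_\sigma\rangle\geq\langle p,D_{\sigma'}\rangle\geq(1+o(1))(1-\varepsilon)^3\|B_{\sigma_*}\|_{L^2}.
\end{align*}
As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The logarithmic rate is caused by the training. The function $t^iU(t)^k$ has the kernel $k!\,t^i$, so every polynomial of degree at most $N$ in $(t,U(t))$ is of the form $CS(t;u)$. Jackson's theorem on $[0,1]\times[-R,R]$ therefore provides a matrix $C$ with uniform error $O(N^{-\nu})$ for each output map in Theorem \ref{optimal}. In terms of the dimension $n=2^{N+1}-1$ of the bilinear system and for $\nu=1$, the model class achieves $O(1/\log n)$, whereas the optimal worst-case error of white noise training is of exact order $(\log\log n)^{-1/2}$.
\end{remark}

\begin{remark}
Theorem \ref{radius} leaves the case $R=R_\nu$ open for general sequences $\sigma_N$. The radius $R_\nu$ does not depend on the state dimension, but our constants $K$ do. The negative results concern generic or worst-case output maps, and particular systems may behave much better. The successful experiment in \cite{RW} uses analytic coefficients with $N=5$, $\sigma=0.2$ and $R=1$. It lies outside the range of \eqref{main}, and its output map grows exponentially, so our results neither explain nor contradict it.
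\end{remark}

\appendix

\section{Proofs of Section \ref{sec31}}

\subsection{Proof of Lemma \ref{jackson}}\label{appA1}

We follow the spectral method of \cite{BS}. On $\Delta_k$, the matrix $G_{ij}(s)=\min(s_i,s_j)-s_is_j$ has polynomial entries. It is a covariance matrix of the Brownian bridge, and it is dominated by $(\min(s_i,s_j))_{ij}$ in the positive semidefinite order. For $\mathbf i,\mathbf j\in\{1,\dots,k\}^\nu$, we write $G_{\mathbf{ij}}=\prod_aG_{i_aj_a}$, $\partial_{\mathbf i}=\prod_a\partial_{i_a}$ and $s_{\mathbf i}=\prod_as_{i_a}$. We define
\begin{align*}
\mathfrak a(g,p)=\int_{\Delta_k}\sum_{\mathbf i,\mathbf j}G_{\mathbf{ij}}\,\partial_{\mathbf i}g\,\partial_{\mathbf j}p\,\dd s,\qquad
\mathcal Dp=(-1)^\nu\sum_{\mathbf i,\mathbf j}\partial_{\mathbf i}(G_{\mathbf{ij}}\partial_{\mathbf j}p).
\end{align*}
Kronecker powers preserve the order of positive semidefinite matrices, and $\min(s_i,s_j)=\int_0^1\mathbf 1_{\{v<s_i\}}\mathbf 1_{\{v<s_j\}}\dd v$. Hence $0\leq\mathfrak a(g,g)\leq|g|_\nu^2$.

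We claim that $\mathfrak a(g,p)=\langle g,\mathcal Dp\rangle$ for every polynomial $p$. Each face of $\Delta_k$ is given by the vanishing of some $\ell=s_{i+1}-s_i$, where $s_0=0$ and $s_{k+1}=1$. We have $(G\nabla\ell)_j=\ell\cdot(\mathbf 1_{\{j>i\}}-s_j)$. Choose affine coordinates whose first member is $\ell$, and transform $G$ accordingly. Then the first row of $G$ is divisible by $\ell$. Therefore, $\Theta_{\mathbf i}=\sum_{\mathbf j}G_{\mathbf{ij}}\partial_{\mathbf j}p$ is divisible by $\ell^q$, where $q$ is the number of entries of $\mathbf i$ equal to one. This property passes from a tensor field to its divergence in any one index. In each of the $\nu$ integrations by parts, the boundary term on the face involves only components with $q\geq1$, so it vanishes. This proves the claim.

The part of highest degree of $G_{\mathbf{ij}}$ is $(-1)^\nu s_{\mathbf i}s_{\mathbf j}$. If $p$ is homogeneous of degree $q$, Euler's identity gives
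\begin{align*}
\sum_{\mathbf j}s_{\mathbf j}\partial_{\mathbf j}p=\prod_{i=0}^{\nu-1}(q-i)\,p,\qquad\sum_{\mathbf i}\partial_{\mathbf i}(s_{\mathbf i}p)=\prod_{i=0}^{\nu-1}(q+k+i)\,p.
\end{align*}
Thus $\mathcal D-\lambda_q$ maps $\cP_q$ into $\cP_{q-1}$, where $\lambda_q=\prod_{i=0}^{\nu-1}(q-i)(q+k+i)\geq0$. Since $\mathcal D$ is symmetric on polynomials, $g_q=(\Pi_q-\Pi_{q-1})g$ satisfies $\mathcal Dg_q=\lambda_qg_q$. It follows that
\begin{align*}
0\leq\mathfrak a(g-\Pi_{r'}g,\,g-\Pi_{r'}g)=\mathfrak a(g,g)-\sum_{q\leq r'}\lambda_q\|g_q\|_{L^2}^2\qquad\text{for all }r'.
\end{align*}
For $q\geq r\geq\nu$, we have $q-\nu+1\geq q/\nu$ and hence $\lambda_q\geq(r^2/\nu)^\nu$. The lemma now follows from $\|g-\Pi_{r-1}g\|_{L^2}^2=\sum_{q\geq r}\|g_q\|_{L^2}^2$.\qed

\subsection{Proof of Proposition \ref{reg}}\label{appA2}

We use the following standard facts \cite[Chapter 4]{Kunita}. An SDE with coefficients in $C_b^\infty$ generates a flow of smooth diffeomorphisms. The flow depends smoothly on smooth parameters, both almost surely and in every $L^p$, and its derivatives solve the formally differentiated equations. In particular, the semigroup $P_\tau$ of $X$ preserves $C_b^\infty$, and $P_\tau\varphi$ is smooth in $\tau\geq0$ for $\varphi\in C_b^\infty$. In this proof, $K$ depends only on the quantities listed in the proposition.

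\textbf{Step 1:} We realize time changes of the kernels through an auxiliary noise. Let $W'$ be an independent copy of $W$, and set
\begin{align*}
b^2=\sigma^2-\varsigma^2=\frac{\sigma^4}{1+\sigma^2},\qquad\theta=\frac{\sigma^2}{2b}=\frac{\sqrt{1+\sigma^2}}2\leq1.
\end{align*}
Fix $t\in(0,1]$ and divide $[0,t]$ into consecutive intervals $I_1,I_2,\dots$ of equal length $\delta$. Given $\epsilon=(\epsilon_l)$ with $|\epsilon_l|<b^2/\sigma^2$, we put $h=\sum_l\epsilon_l\mathbf 1_{I_l}$ and $H(s)=s+\int_0^sh(v)\dd v$. Let $\Phi^\epsilon_s(x)$ be the flow of
\begin{align*}
\dd X^\epsilon=(1+h)f_0(X^\epsilon)\dd s+f(X^\epsilon)\big(\varsigma\,\dd W+\sqrt{b^2+\sigma^2h}\,\dd W'\big),
\end{align*}
and let $X^\epsilon(s)=\Phi_s^\epsilon(x_0)$. The generator of this equation is $(1+h(s))\mathcal L$. With $V_i=f_i\cdot\nabla$, It\^o's formula gives, for $\varphi\in C_b^\infty$ and $t'\leq t$,
\begin{align*}
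\varphi(X^\epsilon(t'))=P_{H(t')}\varphi(x_0)+\sum_{i=1}^m\int_0^{t'}V_iP_{H(t')-H(s)}\varphi(X^\epsilon(s))\big(\varsigma\,\dd W_i+\sqrt{b^2+\sigma^2h}\,\dd W_i'\big).
\end{align*}
Applying this identity repeatedly to its own integrand identifies the chaos expansion, because a $(k+1)$-fold iterated It\^o integral is orthogonal to all chaoses of order at most $k$. For equation \eqref{train}, the same iteration gives the formula of \cite{VK},
\begin{align*}
g_\alpha(s,t)=\big(P_{\tau_0}V_{\alpha_1}P_{\tau_1}\cdots V_{\alpha_k}P_{\tau_k}c\big)(x_0).
\end{align*}
Its right-hand side is defined and smooth for all $\tau_0,\dots,\tau_k\geq0$. Conditioning on $W$ removes all iterated integrals that involve $W'$. Consequently,
\begin{align*}
F(\epsilon):=\E[c(X^\epsilon(t))\mid W]=\sum_\alpha\varsigma^k\int_{\Delta_k(t)}g_\alpha\big(H(s_1),\dots,H(s_k),H(t)\big)\,\dd W_\alpha(s).
\end{align*}
For $\mathbf l=(l_1<\dots<l_\nu)$, let $F_{\mathbf l}=\partial_{\epsilon_{l_1}}\cdots\partial_{\epsilon_{l_\nu}}F(0)$ and $I_{\mathbf l}=I_{l_1}\times\dots\times I_{l_\nu}$. The map $F$ is smooth in $L^2$, so it can be differentiated chaos by chaos. Since $H(s)$ is affine in $\epsilon$ with $\partial_{\epsilon_l}H(s)=\int_{I_l}\mathbf 1_{\{v<s\}}\dd v$, we obtain
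\begin{align}\label{parseval}
\E F_{\mathbf l}^2=\sum_\alpha\varsigma^{2k}\int_{\Delta_k(t)}\Big(\int_{I_{\mathbf l}}\nabla_vg_\alpha(s,t)\,\dd v\Big)^2\dd s.
\end{align}

\textbf{Step 2:} We compute $F_{\mathbf l}$ in a second way, using the flow $\Phi=\Phi^0$. The derivative $\partial_{\epsilon_l}\Phi^\epsilon_s|_{\epsilon=0}$ solves the linearized equation with the forcing $\mathbf 1_{I_l}\big(f_0(\Phi_s)\dd s+\theta f(\Phi_s)\dd W'\big)$. By variation of constants and $b\theta=\sigma^2/2$, its value at time $t$ is $D\Phi_t(x)M_l(x)$, where
\begin{align*}
M_l(x)=\int_{I_l}D\Phi_s(x)^{-1}\Big[\Big(f_0-\frac{\sigma^2}2\sum_{i=1}^m(Df_i)f_i\Big)(\Phi_s(x))\,\dd s+\theta f(\Phi_s(x))\,\dd W'(s)\Big].
\end{align*}
Let $\Psi_l$ be the map $\Phi_t^{-1}\circ\Phi_t^\epsilon$ in the case where only $\epsilon_l$ is nonzero. At $\epsilon_l=0$, it is the identity, and its derivative in $\epsilon_l$ is $M_l$. If only $\epsilon_{l_1},\dots,\epsilon_{l_\nu}$ are nonzero, the flow property gives $\Phi_t^\epsilon=\Phi_t\circ\Psi_{l_\nu}\circ\dots\circ\Psi_{l_1}$. Therefore,
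\begin{align*}
F_{\mathbf l}=\E\big[(M_{l_1}\cdot\nabla)\cdots(M_{l_\nu}\cdot\nabla)(c\circ\Phi_t)(x_0)\,\big|\,W\big].
\end{align*}
By the product rule, the expression inside the expectation is a sum of at most $K$ terms
\begin{align}\label{terms}
\zeta\prod_{a=1}^\nu\int_{I_{l_a}}z_a(s)\,\dd\Lambda_a(s),
\end{align}
where $\zeta$, $z_a$ and $\Lambda_a$ do not depend on $\mathbf l$. Each $\Lambda_a$ is either time or a component of $W'$. The variable $\zeta$ is a derivative of $c\circ\Phi_t$ at $x_0$ of order at most $\nu$. Each adapted process $z_a$ is a derivative at $x_0$, of order at most $\nu-1$, of a component of one of the integrands in $M_l$.

Hence $\zeta$ and $z_a$ are polynomials in $\sigma$, $\theta$, the entries of $D\Phi_s(x_0)^{-1}$, the derivatives of $\Phi_s$ at $x_0$ of orders $1,\dots,\nu$, and the derivatives of $f_0,f,c$ up to order $\nu$ along the solution. The inverse Jacobian solves a linear SDE, and the derivatives of the flow solve a triangular system of linear SDEs. These equations involve only derivatives of $f_0,f$ up to order $\nu$. The Burkholder--Davis--Gundy (BDG) inequality and Gronwall's lemma thus give
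\begin{align}\label{moments}
\E|\zeta|^p+\E(z_a^*)^p\leq K_p\quad\text{for all }p\geq2,\qquad z_a^*:=\sup_{s\leq t}|z_a(s)|,
\end{align}
where $K_p$ additionally depends on $p$, but not on $\sigma$, $t$ or $\delta$.

\textbf{Step 3:} We prove that
\begin{align}\label{bessel}
\delta^{-\nu}\sum_{\mathbf l}\E F_{\mathbf l}^2\leq K.
\end{align}
The integrators in \eqref{terms} do not involve $W$. We may therefore freeze $W$ and treat these integrals as integrals on the probability space of $W'$. We denote the $L^p$-norm of that space by $\|\cdot\|_p'$. Given numbers $\beta_{\mathbf l}$, let $A=\sum_{\mathbf l}\beta_{\mathbf l}\prod_a\int_{I_{l_a}}z_a\,\dd\Lambda_a$. We claim that, for $p\geq2$,
\begin{align}\label{frame}
\|A\|_p'\leq K_p\Big(\delta^\nu\sum_{\mathbf l}\beta_{\mathbf l}^2\Big)^{1/2}\prod_{a=1}^\nu\|z_a^*\|_{2^\nu p}'.
\end{align}
We use induction over the number of factors, the case without factors being trivial. Write $A=\sum_lA_l\int_{I_l}z_\nu\,\dd\Lambda_\nu$, where $A_l$ is the sum of the same type with $\nu-1$ factors and coefficients $\beta_{(l_1,\dots,l_{\nu-1},l)}$. As the indices are strictly ordered, $A_l$ is measurable at the left endpoint of $I_l$. Hence $A$ is the integral of an adapted process. We apply the BDG inequality, or the Cauchy--Schwarz inequality if $\Lambda_\nu$ is time, followed by the inequalities of Minkowski and H\"older. This gives
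\begin{align*}
(\|A\|_p')^2\leq K_p\,(\|z_\nu^*\|_{2p}')^2\sum_l\delta\,(\|A_l\|_{2p}')^2,
\end{align*}
and the induction hypothesis yields \eqref{frame}.

We use \eqref{frame} with $p=2$ for each of the terms \eqref{terms}. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\sum_{\mathbf l}\beta_{\mathbf l}F_{\mathbf l}\Big|\leq\Xi\Big(\delta^\nu\sum_{\mathbf l}\beta_{\mathbf l}^2\Big)^{1/2},\qquad\Xi=K\sum_{\text{terms}}\|\zeta\|_2'\prod_{a=1}^\nu\|z_a^*\|_{2^{\nu+1}}'.
\end{align*}
For almost every $W$, this holds for all rational $\beta$, and hence for all $\beta$. The choice $\beta_{\mathbf l}=F_{\mathbf l}$ shows that $\delta^{-\nu}\sum_{\mathbf l}F_{\mathbf l}^2\leq\Xi^2$. Moreover, $\E\,\Xi^2\leq K$ by \eqref{moments} and the inequalities of H\"older and Jensen. This proves \eqref{bessel}.

\textbf{Step 4:} For fixed $(s,t)$, the function $v\mapsto\nabla_vg_\alpha(s,t)$ is constant on each of finitely many boxes. Hence, as $\delta\to0$,
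\begin{align*}
\delta^{-\nu}\sum_{\mathbf l}\Big(\int_{I_{\mathbf l}}\nabla_vg_\alpha(s,t)\,\dd v\Big)^2\longrightarrow\int_{\Delta_\nu(t)}(\nabla_vg_\alpha(s,t))^2\dd v=\frac1{\nu!}\int_{[0,1]^\nu}(\nabla_vg_\alpha(s,t))^2\dd v.
\end{align*}
The last identity holds because $\nabla_vg_\alpha(s,t)$ is symmetric in $v$ and vanishes if some $v_a\geq t$. Combining \eqref{parseval}, \eqref{bessel} and Fatou's lemma, we arrive at
\begin{align*}
\sum_\alpha\varsigma^{2k}\int_{\Delta_k(t)}\int_{[0,1]^\nu}(\nabla_vg_\alpha(s,t))^2\,\dd v\,\dd s\leq K.
\end{align*}
Integration over $t\in(0,1]$ completes the proof.\qed

\end{document}
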